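\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{xspace}
\def\gstp{\textsc{GSTP}\xspace}
\def\cgsp{\textsc{CGSP}\xspace}
\def\bgsp{\textsc{BGSP}\xspace}
\def\pgsp{\textsc{PGSP}\xspace}
\spnewtheorem{fact}{Fact}{\bfseries}{\itshape}

\begin{document}
\title{Sorting Colored Generalized Sliding-Tile Puzzles: Tight Makespan Bounds in the Plane and at All but One Exponent in Higher Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Sorting Colored Generalized Sliding-Tile Puzzles}
\institute{}
\maketitle

\begin{abstract}
In the colored generalized sliding-tile puzzle (\cgsp), straight trains of tiles slide in parallel into $p$ empty cells on a board of side $m$ and fixed dimension $d\ge2$. All but $\Theta(m^r)$ tiles share one color, where $0<r<d$ is fixed. Gozon and Yu determined the optimal makespan of sorting such a board up to a logarithmic factor and left this gap open. We close it for every $p$, except when $d\ge3$ and $r=d-1$. In the plane, the makespan is $\Theta(m+(m\log m)/p)$ for $r\le1$ and $\Theta(m+m^r/p)$ for $r>1$. For $d\ge3$, it is $\Theta(m+m^{1+r(d-2)/(d-1)}/p)$ for $r<d-1$ and $\Theta(m+m^r/p)$ for $r>d-1$. In the excepted case we reduce the gap to $O(\log\log m)$. The upper bounds hold for arbitrary start and goal configurations and are attained in polynomial time. The lower bounds hold with high probability for a random start and a sorted goal.
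\end{abstract}

\section{Introduction}
Sliding-tile puzzles are a standard model of dense storage, in which loads fill most of a grid and all motion depends on a few empty cells, or \emph{escorts} \cite{gue}. In an automated warehouse or garage, a whole line of loads can advance at once, but one load cannot follow another around a corner. Gozon and Yu \cite{gstp} captured these rules in the \emph{generalized sliding-tile puzzle} (\gstp) and found the order of its optimal makespan for labeled tiles in the plane.

They then introduced the \emph{colored} puzzle \cgsp \cite{cgsp}, in which tiles of equal color are interchangeable. Its special cases include the binary puzzle \bgsp, with two colors, and the partially colored puzzle \pgsp, in which every tile outside one color class has its own label. Consider a $d$-dimensional board of side $m$ with $p$ escorts and $B=\Theta(m^r)$ tiles outside the largest class, where $0<r<d$. Besides proving NP-hardness, they showed that the makespan of sorting a random instance lies, with high probability (w.h.p.), between
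\[
\Omega\Big(m+\frac{m^{1+r\frac{d-2}{d-1}}+m^r}{p}\Big)
\quad\text{and}\quad
O\Big(m\log m+\frac{m^{1+r\frac{d-2}{d-1}}+m^r\log m}{p}\Big).
\]
They left the gap open and hypothesized that the lower bound could be raised. To our knowledge these are still the best bounds. Later work has treated exact algorithms for \cgsp on special graphs \cite{bus} and makespan bounds without the corner constraint \cite{pebble}.

Our results are listed in Tab.~\ref{tab:main}. In the plane with $r\le1$, the hypothesis is correct: we prove a lower bound of $\Omega((m\log m)/p)$ for unrestricted plans. On the algorithmic side, we replace the term $m\log m$ by $m$ and remove the other logarithm whenever $r>d-1$. The two sides then match for every number of escorts, unless $d\ge3$ and $r=d-1$. For example, one escort sorts $m^{3/2}$ tiles in the plane in $\Theta(m^{3/2})$ steps, but needs $\Theta(m\log m)$ steps for $\sqrt m$ tiles. In the latter case, $\Theta(\log m)$ escorts are necessary and sufficient for makespan $O(m)$.

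\textbf{Note}: as in \cite{cgsp}, the upper bounds cover all start and goal configurations, while the lower bounds concern a random start and a sorted goal. The last row of the table is not tight in general, although it is $\Theta(m)$ once $p\ge m^{d-2}\log m$.

\begin{table}[h]
\caption{Makespan bounds for \bgsp, \pgsp, and \cgsp with any number $p\ge1$ of escorts (Theorems~\ref{t:upper} and~\ref{t:lower}).}\label{tab:main}
\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{c|c|c}
Regime & Lower bound (w.h.p.) & Upper bound\\ \hline
$d=2$, $0<r\le1$ & $\Omega(m+(m\log m)/p)$ & $O(m+(m\log m)/p)$\\
$d\ge3$, $0<r<d-1$\, & \,$\Omega(m+m^{1+r\frac{d-2}{d-1}}/p)$\, & $O(m+m^{1+r\frac{d-2}{d-1}}/p)$\\
$d\ge2$, $d-1<r<d$\, & $\Omega(m+m^r/p)$ & $O(m+m^r/p)$\\
$d\ge3$, $r=d-1$ & $\Omega(m+m^r/p)$ & \,$O((m+m^r/p)\log\log m)$
\end{tabular}
\end{table}

Our algorithms build on the idea of \cite{cgsp} of collecting tiles on ever sparser ``highways.'' A related doubling scheme appears in the line-pushing model of Almethen, Michail, and Potapov \cite{push}, who also proved matching lower bounds for restricted classes of transformations in that model \cite{conn}. Using a moving row to feed columns also occurs in an algorithm of Caporrella and Leucci for the torus puzzle \cite{torus}. We add three things: highways that thin out much faster than by doubling, a way of setting overloaded highways aside so that the escorts share the work evenly, and a lower bound that charges the cost of all scales to a single plan.

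\section{Preliminaries}
\subsection{Colored Generalized Sliding-Tile Puzzles}
The board is $[m]^d$, where $[m]=\{1,\dots,m\}$. It has $p\ge1$ escorts, and every other cell holds a tile. There are $B$ \emph{black} tiles, and the rest are \emph{white}. White tiles are interchangeable. Black tiles may be divided into color classes in any way, which covers \bgsp, \pgsp, and \cgsp at once. An instance consists of a start and a goal configuration with the same number of tiles of each color.

In one \emph{step}, every tile stays or moves to an adjacent cell. No two tiles may end in the same cell, and a tile may enter an occupied cell only if the occupant moves in the same direction. This restates the collision and corner-following constraints of \cite{cgsp}. The \emph{makespan} of a plan is its number of steps.

All lines and segments are axis-parallel. In a \emph{jump}, an escort at one end of a segment that is otherwise filled with tiles passes to the other end, and those tiles advance by one cell. A step is exactly a set of at most $p$ jumps on disjoint segments.

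Throughout, $d\ge2$ and $0<r<d$ are fixed, $B=\Theta(m^r)$, and $m$ is sufficiently large. Implied constants do not depend on $m$, $p$, or the colors. Logarithms are binary. We put
\[
W=\begin{cases}
m\log m & \text{if } d=2 \text{ and } r\le1,\\
m^{1+r\frac{d-2}{d-1}} & \text{if } d\ge3 \text{ and } r<d-1,\\
m^r & \text{otherwise.}
\end{cases}
\]

\begin{remark}\label{r:phantom}
The reverse of a valid plan is valid. A plan also stays valid when some tiles are deleted, so we may treat any escort as a tile.
\end{remark}

We use two known results. The first is the Rubik table theorem.

\begin{fact}[\cite{product,rubik}]\label{f:rubik}
Every permutation of a finite product $Y_1\times\dots\times Y_k$ is a composition of $2k-1$ \emph{rounds}, each of which is a permutation that changes only one coordinate. The rounds can be computed in polynomial time.
\end{fact}

\begin{fact}[\cite{wilson}]\label{f:wilson}
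In a $d$-dimensional box with one escort and all sides at least $3$, every even permutation of the tiles can be realized with the escort returning to its cell.
\end{fact}

Thus, in a box of bounded size, $O(1)$ steps send the escort and any chosen tiles to prescribed distinct cells, provided two tiles are left unchosen to absorb the parity. We call this a \emph{local rearrangement}.

\subsection{The Conveyor Game}
We describe our algorithms in an auxiliary game, in which lines can be moved without side effects. The \emph{conveyor game} is played on the set of \emph{sites} $[n]^d$. There are $K=d+6$ \emph{layers}: three storage layers, $d$ track layers, two scratch layers, and one spare layer. Each site has one \emph{register} per layer, holding at most one labeled \emph{token}. There are also $q\le n^d$ \emph{heads}, at most three of which may share a site.

In one \emph{tick} we choose pairwise disjoint segments of sites, possibly single sites, and one head on each. Every chosen head performs one of the following operations.
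\begin{itemize}
\item[\textbullet] \emph{Move}: go to any site of the segment.
\item[\textbullet] \emph{Swap}: exchange the contents of two registers at its site.
\item[\textbullet] \emph{Shift}: in one layer, advance all tokens on the segment by one site toward one end. The register of that layer at that end must be empty.
\end{itemize}
Other heads and other layers are unaffected. Every procedure for the whole game begins and ends with the heads at distinct sites.

We say that the game \emph{routes in $T$ ticks} if there is a set $Q$ of at least $B$ sites with the following property. Suppose that one storage layer holds at most $B$ tokens and that all non-storage layers are empty. Then $T$ ticks suffice to bring these tokens to any prescribed distinct sites of $Q$ in the same layer, without touching the other two storage layers.

\section{From \cgsp to the Conveyor Game}
\subsection{Properties of the Conveyor Game}
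\begin{lemma}\label{l:basic}
The following routines are available.
\begin{enumerate}
\item \emph{Insertion.} Let a head be on a segment on which layer $A$ has an empty register. In $O(1)$ ticks it can put a token from another layer at its site into $A$. The tokens of $A$ on the segment stay on the segment.
\item \emph{Delivery.} Let $k$ tokens of one layer lie on a segment, each with a destination on the segment at distance at most $\Delta$. In $O(1+k+\Delta)$ ticks, one head working on the segment can move them all to the scratch layers and then present them one by one at their destinations. Each token must be taken out of its scratch layer when it is presented.
\item \emph{Regrouping.} For $Y\subseteq[n]$, the heads in $Y^d$ can be moved to any equally large subset of $Y^d$ in $O(|Y|)$ ticks.
\end{enumerate}
\end{lemma}
\begin{proof}
For insertion, shift from the head's site toward the nearest empty register, if necessary, and swap.

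For delivery, swap the tokens that must go right into one scratch layer and the rest into the other. Shift the first layer $\Delta$ times to the right and then the second $\Delta$ times to the left. Whenever tokens are at their destinations, visit and present them before shifting again. A token at the front end of the segment is at its destination, so every shift is legal.

For regrouping, apply Fact~\ref{f:rubik} to $Y^d$. In a round, the heads on each line must move to an equally large set of targets on that line. Repeatedly move a head from a non-target to an unoccupied target. This takes at most $|Y|$ ticks, simultaneously on all lines. \qed
\end{proof}

A \emph{job} is a nonempty sequence of operations of one head. It is confined to a set of sites, its \emph{workspace}, and begins and ends at one site of the workspace, its \emph{door}. The next lemma distributes jobs among the heads. Its overhead decreases as the doors become sparser.

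\begin{lemma}\label{l:schedule}
Let $Y\subseteq[n]$, and suppose that at least $\min\{q,|Y|^d\}$ heads lie in $Y^d$. Consider jobs with pairwise disjoint workspaces and doors in $Y^d$, taking at most $\tau$ ticks each and $S$ ticks in total. They can be completed in $O(|Y|+\tau+S/q)$ ticks, with the same number of heads in $Y^d$ at the end.
\end{lemma}

The proof is in the Appendix.

\subsection{Simulating the Game with Sliding Tiles}
From now on, let $c=3d+K+4$, $n=\lfloor m/c\rfloor$, and $q=\min\{p,n^d\}$.

\begin{lemma}\label{l:simulate}
If the conveyor game routes in $T$ ticks, then every \cgsp instance with $B$ black tiles and $p$ escorts can be solved in $O(m+B/q+T)$ steps.
\end{lemma}

The proof is in the Appendix. In outline, we factor the required permutation into a bounded number of products of disjoint 3-cycles, each involving at most three cells in any block of side about $c$. Blocks then serve as sites, and escorts as heads. We bring the three tiles of each cycle together, rotate them, and run the transport backward. The reversal repairs all damage to other tiles, as in Push and Swap \cite{swap}.

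\section{Makespan Bounds}
\subsection{Polynomial Time Upper Bounds}\label{s:upper}
We first gather the tokens on few lines and then route them from there. Gathering proceeds in phases $t=0,1,\dots$, with directions numbered modulo $d$.

Let $\ell_0<\ell_1<\cdots$ be powers of two, and let $X_t$ be the set of odd multiples of $\ell_t$ in $[n]$. These sets are pairwise disjoint. For $t<0$, put $\ell_t=1$ and $X_t=[n]$. A \emph{$t$-track} is a line in direction $t$ whose coordinate in direction $t-s$ lies in $X_{t-s}$, for $s=1,\dots,d-1$. Thus
\begin{equation}\label{e:tracks}
\text{the number of $t$-tracks is at most }\frac{n^{d-1}}{\ell_{t-1}\cdots\ell_{t-d+1}}.
\end{equation}
The \emph{stations} of a $t$-track are its sites whose coordinate in direction $t$ lies in $X_t$. A $(t+1)$-track passes through every station. If $\ell_t\le n$, then a $t$-track has at least $n/(3\ell_t)$ stations, spaced $2\ell_t$ apart, and each of its sites is within $2\ell_t$ of one.

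The $0$-tracks cover all sites and use the storage layer that holds the input. For $t\ge1$, the $t$-tracks use track layer $t\bmod d$. Phase $t$ \emph{retires} some $t$-tracks and ends with every token of the $t$-tracks on a retired track or a $(t+1)$-track. Retired tracks are never disturbed by later phases. Indeed, if $1\le t<t'$ and $t\equiv t'\pmod d$, then $t$-tracks and $t'$-tracks are disjoint, because $X_{t-1}\cap X_{t'-1}=\emptyset$.

We say that the tokens are \emph{gathered on $N$ lines} if, in each of these $d+1$ layers, they lie on at most $N$ parallel lines. For sparse instances we double the spacing in each phase. Retiring the heavily loaded tracks keeps the jobs short.

\begin{lemma}[Gathering by Doubling]\label{l:slow}
Let $V=n\log n$ if $d=2$, and $V=nB^{\frac{d-2}{d-1}}$ if $d\ge3$. Any set of at most $B$ tokens in a storage layer can be gathered on $O(1+(B\log n)/n)$ lines in $O(n+(V+B\log n)/q)$ ticks.
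\end{lemma}

For denser instances, doubling is wasteful. Unloading $k$ tokens from a track takes $\Theta(k)$ ticks in any case, so we can afford to carry them a distance of $k$ first. This gives much faster growth.

\begin{lemma}[Accelerated Gathering]\label{l:fast}
Let $r\ge d-1$. Any set of at most $B$ tokens in a storage layer can be gathered on $O(LB/n)$ lines in $O(L(n+B/q))$ ticks. Here $L=O(1)$ if $r>d-1$, and $L=O(\log\log n)$ if $d\ge3$.
\end{lemma}

\begin{lemma}[Routing from Few Lines]\label{l:finish}
Let $1\le N\le n^{d-1}$, $a=\lceil N^{1/(d-1)}\rceil$, and $Q=[n]\times[a]^{d-1}$. Suppose that the tokens of a storage or track layer lie on at most $N$ parallel lines. They can be moved to any prescribed distinct sites of $Q$, in the same layer, in $O(n+Nn/q)$ ticks.
\end{lemma}

The three lemmas are proved in the Appendix. Together they give the upper bounds.

\begin{theorem}[\cgsp Algorithm]\label{t:upper}
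Fix $d\ge2$ and $0<r<d$, and let $m$ be sufficiently large. Consider any \cgsp instance on $[m]^d$ with $B=\Theta(m^r)$ black tiles and $p\ge1$ escorts. Unless $d\ge3$ and $r=d-1$, it can be solved in $O(m+W/p)$ steps. If $d\ge3$ and $r=d-1$, it can be solved in
\[
O\big(\min\{(m+W/p)\log\log m,\; m+(W\log m)/p\}\big)
\]
steps. The plans can be computed in polynomial time.
\end{theorem}
\begin{proof}
Gather the tokens by Lemma~\ref{l:slow} or Lemma~\ref{l:fast}, and let $N$ be that lemma's bound on the number of lines. We may take $N\ge B/n$, and $N\le n^{d-1}$ because $r<d$. Apply Lemma~\ref{l:finish} to each of the $d+1$ layers. Then swap all tokens into their storage layer, in $O(n+B/q)$ ticks by Lemma~\ref{l:schedule}. So the game routes in $O(n+(V+B\log n)/q)$ ticks and, if $r\ge d-1$, also in $O(L(n+B/q))$ ticks.

If $d=2$ and $r\le1$, or if $d\ge3$ and $r<d-1$, then $V+B\log n=O(W)$ and we use the first bound. If $r>d-1$, we use the second. If $d\ge3$ and $r=d-1$, then $V$ and $B$ are $\Theta(W)$ and we use the better of the two. Now apply Lemma~\ref{l:simulate}. We may replace $q$ by $p$, since $1/q\le1/p+1/n^d$ and $W\log m=O(n^d)$. Every construction used is explicit, greedy, or an application of Fact~\ref{f:rubik}, and so takes polynomial time. \qed
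\end{proof}

\subsection{Makespan Lower Bounds}
A plan of makespan $T$ contains $J\le pT$ jumps, so we bound $J$ from below. The new ingredient is a deterministic statement about the plane.

\begin{lemma}\label{l:planar}
Let $d=2$, let $u$ be a positive integer, and suppose that $\nu=\lfloor m/(4u)\rfloor$ is sufficiently large. Partition a square of side $\nu u$ on the board into $\nu^2$ squares of side $u$. If each of them initially contains a tile that moves at least $m/4$ times in a plan, then the plan has $\Omega(m\log\nu)$ jumps.
\end{lemma}

The proof is in the Appendix. The distance traveled by each of these tiles doubles $\Omega(\log\nu)$ times, and one expects every doubling to cost $\Omega(m)$ jumps over the whole board. The difficulty is that one jump may serve tiles at many different scales. We therefore study periods in which a tile doubles both its horizontal and its vertical travel. Such a period requires many jumps along nearby rows and also many along nearby columns. The covering argument behind the Hardy--Littlewood maximal inequality \cite{stein} limits each requirement separately, and the product of the two estimates is summable over all period lengths.

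\begin{theorem}[\cgsp Lower Bound]\label{t:lower}
Fix $d\ge2$ and $0<r<d$. Let the $B=\Theta(m^r)$ black tiles start on a uniformly random $B$-subset of $[m]^d$. W.h.p., for every $p\ge1$ and every placement of the escorts, each plan that brings all black tiles into the half $x_d\le m/2$ has makespan $\Omega(m+W/p)$.
\end{theorem}

Since $B=o(m^d)$, this covers the sorted goals, in which the black tiles are packed against one face. The case $d=2$, $r\le1$ is new. The other cases are due to Gozon and Yu \cite{cgsp}; the Appendix includes short proofs of them for completeness.

\section{Conclusion and Discussions}
We have determined the order of the optimal makespan for sorting a random \bgsp, \pgsp, or \cgsp instance, for every number of escorts and every fixed $0<r<d$, except when $d\ge3$ and $r=d-1$. In these cases a random instance is as hard as the worst one, up to a constant factor. A logarithm is present only in the plane with $r\le1$. By Lemma~\ref{l:planar}, it does not depend on randomness, since evenly spaced tiles incur it too.

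We did not settle the case $d\ge3$, $r=d-1$. There the single-escort makespan lies between $\Omega(m^{d-1})$ and $O(m^{d-1}\log\log m)$. Our algorithm may handle each tile once per phase, and we do not know whether this work can be shared between phases. The constants in our simulation are also large, and reducing them to a practical size remains open.

\section*{Appendix}

\begin{proof}[of Lemma~\ref{l:schedule}]
Charge each job to its door. Scan $Y^d$ in lexicographic order, closing an interval as soon as its charge reaches $S/q$. At most $\min\{q,|Y|^d\}$ intervals have positive charge, and each has charge at most $S/q+\tau$. A lexicographic interval is a disjoint union of at most $2d-1$ \emph{boxes}, that is, products of intervals of $Y$. Disjoint boxes have disjoint convex hulls.

Work in $2d-1$ stages, each handling at most one box from every interval of positive charge. In a stage, regroup so that each of these boxes contains a head. This head visits the doors of its box, performs their jobs, and returns to its site. It gets from one door to the next in at most $d$ moves inside the hull of the box.

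Travel takes place in odd ticks and jobs in even ticks, so simultaneous operations use disjoint segments. A site hosts at most one unassigned head, one assigned head that is not in a job, and one head that is in a job. Each stage takes $O(|Y|+\tau+S/q)$ ticks. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:simulate}]
Cut every axis into $n$ intervals of length $c$, adding the remainder to the last one. This divides the board into $n^d$ \emph{blocks}. The \emph{local position} of a cell is its offset in $\{0,\dots,2c-2\}^d$ from the lowest corner of its block.

\smallskip\noindent\emph{Reduction to an even permutation.}
Any placement of the escorts can be changed into any other in $O(m)$ steps, if we ignore the effect on the tiles. By Fact~\ref{f:rubik}, it suffices to do this on one line. Match the escorts to their targets in order. Let those that must go right jump, rightmost first, and then those that must go left, leftmost first. No escort obstructs another, and there are at most $m$ jumps.

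Fix a placement in which $q$ escorts, called \emph{active}, lie in distinct blocks. Bring the escorts to it from both the start and the goal. By reversibility, it remains to connect the two resulting configurations. Treat the inactive escorts as tiles of a new color (Remark~\ref{r:phantom}).

The two configurations differ in at most $2B$ cells, and some permutation $\pi$ of these cells carries the first to the second. Since $m^d-B-q\ge3$, two non-black tiles have the same color. Composing with their transposition if necessary, we may assume that $\pi$ is even and moves at most $2B+2$ cells.

\smallskip\noindent\emph{Factoring $\pi$.}
Write $\pi$ as a product of two involutions on its support. They have equal parity. If both are odd, split a transposition off each, so that $\pi$ is an even involution, times two transpositions, times an even involution. A product of two transpositions is a product of at most two 3-cycles on the same points. By pairing its transpositions, an even involution is therefore a product of two permutations that consist of disjoint 3-cycles. Hence $\pi$ is a product of at most six such permutations.

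List the cells of each 3-cycle as first, second, and third, and group the cycles of each factor by their three local positions. This factors $\pi$ into at most $6(2c)^{3d}$ \emph{pieces}, each having at most $B$ cycles. It suffices to realize one piece while restoring all other tiles and the active escorts. Call the tiles of that piece \emph{marked}. A block contains at most one first, one second, and one third marked tile.

\smallskip\noindent\emph{Embedding the game.}
Choose distinct values $a_0,\dots,a_{K+3}$ in $\{0,\dots,c-1\}$ that are not entries of the three local positions of the piece. This is possible because $c=3d+K+4$. Write $\langle a\rangle$ for the local position $(a,\dots,a)$.

Blocks represent sites, marked tiles represent tokens, and active escorts represent heads. For $1\le k\le K$, the cell $\langle a_k\rangle$ is the register of layer $k$. It counts as empty when its tile is unmarked. Between ticks, heads rest in the \emph{parking cells} $\langle a_{K+1}\rangle$, $\langle a_{K+2}\rangle$, $\langle a_{K+3}\rangle$.

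A \emph{road} is a line of the board through a cell $\langle a_0\rangle$. Every road cell has a local coordinate equal to $a_0$. So roads avoid the registers, the parking cells, and the initial cells of marked tiles. In local rearrangements, we treat the other parked heads as tiles, and we return them and all uninvolved marked tiles to their cells. A block has at least $c^2$ cells, so two tiles are always left unchosen.

A swap is one local rearrangement. For a move, the escort goes locally to $\langle a_0\rangle$, jumps along a road to the target block, and goes locally to a free parking cell.

For a shift of layer $k$ in direction $i$, form a cycle $\Gamma$ of cells as follows. One side joins the cells $\langle a_k\rangle$ of the two end blocks. From each of its ends, continue inside the end block by changing the local coordinates other than the $i$th from $a_k$ to $a_0$, one at a time. The two paths end on the same road, and we close $\Gamma$ along it. The cycle is simple and has $2d$ straight sides. Each of its cells is on a road or has a local coordinate $a_k$. Hence $\Gamma$ meets no parked head, and the only marked tiles on it are the tokens to be shifted.

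The escort goes along the road to a corner of $\Gamma$, makes $c$ laps of $\Gamma$ against the direction of the shift, and returns to its parking cell. (A lap is a folded version of the rectangular shift of \cite{gstp}.) Each lap takes $2d$ jumps and advances every token by one cell. Since the front register is empty, no token leaves the first side, and each ends in the next register.

Each operation takes $O(1)$ steps inside the blocks of its own segment. So a tick takes $O(1)$ steps.

\smallskip\noindent\emph{Realizing the piece.}
Let $\sigma$ be the following plan. Park each active escort in its block. Visit every block containing marked tiles and locally put the first, second, and third tiles in the first, second, and third storage layers. Route the three layers in turn so that the three tiles of each cycle reach a common site of $Q$, different for different cycles. Finally, visit each of these sites with a head. By Lemma~\ref{l:schedule} with $Y=[n]$, the plan takes $O(n+B/q+T)$ steps.

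Obtain $\sigma'$ from $\sigma$ by rotating the three tiles during each final visit, in the sense prescribed by their cycle. By Fact~\ref{f:wilson}, this takes $O(1)$ steps and fixes everything else. The final configurations of $\sigma$ and $\sigma'$ differ only in that the three tiles of each cycle have taken one another's places. Thus $\sigma'$ followed by the reverse of $\sigma$ realizes exactly the piece. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:slow}]
Take $\ell_t=2^t$ and run phases $t=0,\dots,\lfloor\log n\rfloor$. In phase $t$, retire every $t$-track that has more than $n/\log n$ tokens. Its tokens stay there, so at most $(B\log n)/n$ tracks are retired in all. By \eqref{e:tracks}, the other tokens end on $O(1)$ tracks.

Fix $t$ and put $b=\ell_{t-d+1}$, so that $b\ge\ell_t/2^{d-1}$. Consider an unretired $t$-track with $k\ge1$ tokens. Its coordinate $y$ in direction $t+1$ lies in $X_{t-d+1}$. Let its workspace be the rectangle obtained by letting this coordinate range over $(y-b,y]$. These rectangles lie in $[n]^d$ and are pairwise disjoint.

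At each station, the rectangle contains a segment of $b$ sites of a $(t+1)$-track. These segments have total capacity at least $nb/(3\ell_t)\ge n/(3\cdot2^{d-1})\ge k$. Assign the tokens, one at a time, to the nearest station that has received fewer than $b$ tokens. At most $k/b$ stations are ever full, so each token is assigned within distance
\[
2\ell_t(1+k/b)=O(2^t+k).
\]
Deliver the tokens to their stations and insert them in the corresponding segments. This job takes $O(2^t+k)$ ticks. Use a station as its door.

All doors lie in $Y_t^d$, where $Y_t$ is the set of multiples of $b$ in $[n]$. We have $Y_0=[n]$, $Y_{t+1}\subseteq Y_t$, and $|Y_t|=O(n/2^t)$. After phase $t$, regroup inside $Y_t^d$ so that $\min\{q,|Y_{t+1}|^d\}$ heads lie in $Y_{t+1}^d$. Then Lemma~\ref{l:schedule} applies in every phase. By \eqref{e:tracks}, phase $t$ takes
\[
O\left(\frac{n}{2^t}+2^t+\frac{n}{\log n}+\frac{B+2^t\min\{B,(n/2^t)^{d-1}\}}{q}\right)
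\]
ticks.

The first three terms sum to $O(n)$ over all phases. It remains to bound $\sum_t2^t\min\{B,(n/2^t)^{d-1}\}$. For $d=2$, each summand is at most $n$. For $d\ge3$, the summands decay geometrically on both sides of $2^t=n/B^{1/(d-1)}$, where their value is $nB^{\frac{d-2}{d-1}}$. In both cases the sum is $O(V)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:fast}]
Let $\lambda$ be the least power of two that is at least $\max\{2,B/n^{d-1}\}$. Since $r\ge d-1$, we have $\lambda n^{d-1}=\Theta(B)$. Put
\[
\ell_t=\lambda\,\ell_{t-1}\cdots\ell_{t-d+1}\qquad(t\ge0).
\]
By \eqref{e:tracks}, there are $O(B/\ell_t)$ $t$-tracks. Let $L$ be the first index with $\ell_L>n$, and run phases $0,\dots,L-1$. There are then $O(B/n)$ $L$-tracks. We have $\ell_t\ge\lambda^{t+1}$, which gives $L=O(1)$ if $r>d-1$. If $d\ge3$, then $\log\ell_t\ge1+\log\ell_{t-1}+\log\ell_{t-2}$, which gives $L=O(\log\log n)$. It suffices to perform each phase in $O(n+B/q)$ ticks while retiring $O(B/n)$ tracks.

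Give each $t$-track a weight of $\ell_t$ plus its number of tokens. The total weight is $O(B)$. In each plane parallel to directions $t$ and $t+1$, divide the $t$-tracks greedily into maximal consecutive groups that have weight at most $n$ or consist of one track. Two consecutive groups have total weight more than $n$, and there are $n^{d-2}=O(B/n)$ planes. So there are $O(B/n)$ groups, each holding at most $n$ tokens.

Consider a group whose tracks have coordinates $y_1<\dots<y_h$ in direction $t+1$. Retire the track at $y_1$. For $j=2,\dots,h$, deliver each token of the track at $y_j$ to its nearest station. When a token is presented, do the following.
\begin{enumerate}
\item On the $(t+1)$-track through the station, shift the segment between $y_j$ and $y_1$ toward $y_1$.
\item Swap the presented token into the register vacated at the station.
\item If the shift brought a token to $y_1$, go there, insert that token into the retired track, and return.
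\end{enumerate}
The third instruction keeps the registers of the $(t+1)$-tracks at $y_1$ empty, so every shift is legal. Its insertion is possible because the retired track has $n$ registers and the group has at most $n$ tokens.

Each of these tracks takes time proportional to its weight. So the group is a job of $O(n)$ ticks, whose workspace is the strip between $y_1$ and $y_h$ in its plane. The strips are disjoint, and Lemma~\ref{l:schedule} with $Y=[n]$ completes the phase in $O(n+B/q)$ ticks. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{l:finish}]
We first describe a \emph{turn}. Suppose that the tokens lie on at most $N$ parallel source lines. Assign to each source a target line that crosses it, the targets being distinct and parallel. A turn moves the tokens of each source to its target, in an empty layer. Successive turns alternate between the given layer and the spare layer.

To perform a turn, place a head at a crossing, deliver all tokens of the source to the crossing, and insert each into the target. This takes $O(n)$ ticks. We can process $q$ pairs at once, operating on sources in odd ticks and on targets in even ticks. Heads move only along sources, so at most two share a site. Including regrouping, a turn takes $O(n\lceil N/q\rceil)$ ticks.

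If the given lines have direction $i\ne1$, first turn them into direction $1$: within each plane parallel to directions $1$ and $i$, send the line $x_1=y$ to the line $x_i=y$.

Lines in direction $1$ are indexed by $[n]^{d-1}$. Choose a permutation of this set that takes the occupied lines into $[a]^{d-1}$, and decompose it by Fact~\ref{f:rubik}. In a round that changes coordinate $i$, a line must pass from $x_i=y$ to $x_i=y'$ within its plane. Do this by two turns, through the line $x_1=y$ of that plane. Distinct lines have distinct intermediate lines and distinct final lines. After $O(1)$ turns, all tokens lie in $Q$.

Finally, extend the required assignment to a permutation of $Q$ and apply Fact~\ref{f:rubik} again. A round rearranges tokens on disjoint segments that partition $Q$. By delivery, each segment is a job of length proportional to its size, and this job can place the tokens in the given layer. Since $|Q|=O(Nn)$, Lemma~\ref{l:schedule} performs a round in $O(n+Nn/q)$ ticks. \qed
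\end{proof}

\begin{proof}[of Lemma~\ref{l:planar}]
Number the jumps $1,\dots,J$ in order of time, breaking ties arbitrarily. Simultaneous jumps are disjoint, so we may regard them as occurring one after another. We may assume that $J\le m\nu^{1/4}$, since otherwise we are done.

Let $(x_\alpha,y_\beta)$, for $\alpha,\beta\in[\nu]$, be the lowest corners of the small squares. In each square choose one tile that moves at least $m/4$ times, and call it a \emph{witness}.

\smallskip\noindent\emph{Few rows and columns are busy.}
Let $I$ be a set of jumps and let $\theta>0$. Call $\beta$ \emph{$(I,\theta)$-busy} if, for some $z\ge u$, at least $\theta z$ jumps of $I$ run along rows in $[y_\beta-z,y_\beta+z]$. Define this for $\alpha$ in the same way, using columns. We claim that, for rows and for columns,
\begin{equation}\label{e:weak}
\text{the fraction of indices that are $(I,\theta)$-busy is at most }\frac{40|I|}{\theta m}.
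\end{equation}
Take one such interval for each busy index, and greedily select disjoint intervals in order of decreasing radius. The selected radii sum to at most $|I|/\theta$. Every busy $y_\beta$ lies within $2z$ of the center of a selected interval of some radius $z$. So that interval accounts for at most $4z/u+1\le5z/u$ indices. Since $\nu u\ge m/8$, the claim follows.

\smallskip\noindent\emph{Epochs.}
Fix the witness of square $(\alpha,\beta)$. Let $h(t)$ be $u$ plus the number of its horizontal moves in the first $t$ jumps, and define $v(t)$ likewise for vertical moves. Up to time $t$, its column stays within $h(t)$ of $x_\alpha$, and its row stays within $v(t)$ of $y_\beta$. Write
\[
\mu(t)=\min\{h(t),v(t)\},\qquad \rho(t)=\max\{h(t),v(t)\}/\mu(t).
\]

Put $t_0=0$. Let $t_k$ be the first time at which both $h\ge2h(t_{k-1})$ and $v\ge2v(t_{k-1})$, and let $t_e$ be the last time so defined. The intervals $(t_{k-1},t_k]$ are the \emph{epochs} of the witness.

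The functions $h$ and $v$ are integer-valued and increase in unit increments. So one of them has exactly doubled at time $t_k$, and $\mu(t_k)\le2\rho(t_{k-1})\mu(t_{k-1})$. Similarly $\mu(J)\le2\rho(t_e)\mu(t_e)$, since no further epoch is completed. As $\rho(0)=1$ and $\mu(0)=u$,
\begin{equation}\label{e:growth}
0\le\log\frac{\mu(J)}{u}\le1+\sum_{k=1}^{e}\log\big(2\rho(t_k)\big).
\end{equation}

\smallskip\noindent\emph{Counting epochs.}
For integers $i$ and $j$, say that the epoch $(t_{k-1},t_k]$ has \emph{type} $(i,j)$ if
\[
2^i\le\frac{h(t_k)}{v(t_k)}<2^{i+1}
\qquad\text{and}\qquad
2^{j-1}m<t_k-t_{k-1}\le2^jm.
\]
In such an epoch, the witness makes at least $h(t_k)/2\ge2^{i-1}v(t_k)$ horizontal moves. They are made by distinct jumps along rows within $v(t_k)$ of $y_\beta$. It also makes at least $v(t_k)/2\ge2^{-i-2}h(t_k)$ vertical moves, along columns within $h(t_k)$ of $x_\alpha$. So, for every $I$ containing the epoch, $\beta$ is $(I,2^{i-1})$-busy and $\alpha$ is $(I,2^{-i-2})$-busy.

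Fix a type that occurs, and put $D=2^jm$. Then $1\le D<2J$. Assign an epoch of this type to the window $I_s=(sD,(s+2)D]$ with $s=\lfloor t_{k-1}/D\rfloor$, which contains it. At most $J/D+1\le3J/D$ windows are used, and each contains at most $3D$ jumps. A witness has at most two epochs assigned to one window, since their starting times are more than $D/2$ apart.

There is exactly one witness for each pair $(\alpha,\beta)$, so the two estimates from \eqref{e:weak} multiply. The number of epochs of type $(i,j)$, over all witnesses, is thus at most
\[
\frac{6J}{2^jm}\,\nu^2\min\{1,240\cdot2^{j-i}\}\min\{1,480\cdot2^{j+i}\}
=O\Big(\frac{J\nu^2}{m}\,2^{-\max\{|i|,|j|\}}\Big).
\]
Here we used the identity $-j+\min\{0,j-i\}+\min\{0,j+i\}=-\max\{|i|,|j|\}$, which is checked separately for $j\ge|i|$, $|j|\le|i|$, and $j\le-|i|$.

An epoch of type $(i,j)$ contributes at most $|i|+2$ to \eqref{e:growth}, and the series $\sum_{i,j\in\mathbb Z}(|i|+2)2^{-\max\{|i|,|j|\}}$ converges. Therefore
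\begin{equation}\label{e:total}
\sum_{\text{witnesses}}\log\frac{\mu(J)}{u}\le\nu^2+O(J\nu^2/m).
\end{equation}

\smallskip\noindent\emph{Many witnesses travel far in both directions.}
Let $I$ be the set of all jumps. By \eqref{e:weak}, the fraction of $(I,\sqrt\nu)$-busy indices of each kind is at most $40\nu^{-1/4}\le1/4$. So at least half of the witnesses have neither index busy.

Such a witness makes at least $m/8$ moves in one direction, say horizontally. Then $h(J)\ge m/8$. Since $\beta$ is not busy, we also have $\sqrt\nu\,v(J)>m/8$. Hence $\mu(J)\ge m/(8\sqrt\nu)\ge u\sqrt\nu/2$. The left side of \eqref{e:total} is therefore at least $\frac12\nu^2\log(\sqrt\nu/2)$, which gives $J=\Omega(m\log\nu)$. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{t:lower}]
We use a standard consequence of the Azuma--Hoeffding inequality \cite{mcd}. If a function of a uniformly random $B$-subset changes by $O(1)$ when one element is replaced, then w.h.p.\ it is within $o(B)$ of its mean.

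Call a black tile \emph{far} if it starts with $x_d>3m/4$. W.h.p.\ there are at least $B/5$ far tiles. Each must move at least $m/4$ times, so the makespan $T$ is at least $m/4$. As $T\ge J/p$, it remains to show that the number $J$ of jumps is $\Omega(W)$. A jump moves fewer than $m$ tiles, so $J\ge B/20$. This settles the cases in which $W=m^r$.

Next let $d=2$ and $r\le1$. Put $u=\lceil m/B^{1/4}\rceil$, so that $\nu=\lfloor m/(4u)\rfloor=\Theta(B^{1/4})$. Place the $\nu^2$ squares of Lemma~\ref{l:planar} in the rows $x_2>3m/4$. A given square has no black tile with probability at most $(1-u^2/m^2)^B\le e^{-\sqrt B}$. So w.h.p.\ every square contains a far tile, and the lemma gives $J=\Omega(m\log B)=\Omega(m\log m)$.

Finally let $d\ge3$ and $r<d-1$. Put $s=\lfloor m/B^{1/(d-1)}\rfloor$, so that $1\le s\le m/4$. For each direction, partition the board into parallel \emph{tubes} by cutting the other axes into intervals of length $s$, the last one possibly shorter. Call a black tile \emph{crowded} if one of its $d$ tubes initially contains at least $20d$ other black tiles.

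Given the position of a tile, each of its tubes contains at most $B(s/m)^{d-1}\le1$ other black tiles in expectation. By Markov's inequality, it is crowded with probability at most $1/20$. The number of far, uncrowded tiles thus has mean at least $B/5$. It changes by $O(d^2)$ when one tile is relocated, so w.h.p.\ it is at least $B/10$.

Count the first $s$ moves of each of these tiles. If a jump performs such a move, then the tile started within distance $s$ of the jump's line, and so in one of at most $3^{d-1}$ tubes parallel to that line. Each tube initially holds at most $20d$ uncrowded tiles. A jump therefore performs $O(1)$ of the counted moves, and $J=\Omega(sB)=\Omega(W)$. \qed
\end{proof}
\end{document}
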